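\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\ftrl}{\mathbf{ftrl}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\hatP}{\widehat{P}}
\newcommand{\hatQ}{\widehat{Q}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\subopt}{\sum_{s,\,a\neq\pi^\star(s)}}

\title{A Short Proof of Best of Both Worlds for Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization in tabular Markov decision processes can guarantee $\sqrt T$ regret for adversarial losses and $\mathrm{polylog}(T)$ regret for stochastic losses at the same time. Dann, Wei and Zimmert proved this in 2023 using a system of interacting exploration bonuses. We give a short, self-contained proof of their three main guarantees: the bounds for known transitions, the bounds for unknown transitions, and the first-order bound. Nothing is lost in any parameter or logarithmic factor. The proof comes from simplifying the algorithm so that its bonuses are never larger than one and can be subtracted directly from the sampled return. The return is cut off at any state that would need a larger bonus, and a harmonic sum bounds the cost of doing so.
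\end{abstract}

\section{Introduction}

Policy optimization treats a Markov decision process (MDP) as a collection of bandit problems, one for each state. The updates are cheap, but exploration is delicate: a state learns only when the learner visits it, whereas the regret weighs it by how often the comparator visits it. \citet{luo2021} handled this mismatch with dilated exploration bonuses and obtained $\sqrt T$ regret for adversarial losses. \citet{dann2023} then showed that running Follow the Regularized Leader (FTRL) at each state achieves the best of both worlds: the regret stays of order $\sqrt T$ in the worst case and becomes polylogarithmic when the losses are stochastic.

Their proof is long mainly because its bonuses can be far larger than the losses. A large bonus destabilizes the local learners, and further bonuses must pay for the instability. The result is two dynamic programs, a dilation factor, a correction that feeds the square of one bonus into the other, implicit exploration and, for the first-order bound, virtual episodes. Unknown transitions also call for a second-order expansion of occupancy measures, uniformly over a confidence set.

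In this paper we obtain the same bounds without any of these devices. We keep the bonus of every step in $[0,1]$, so a local learner sees ordinary bounded returns and the bonus needs no stability analysis of its own. States that are too rare for such a bonus are skipped, according to a threshold that falls every time it is used. The only probabilistic result we import is the Chernoff bound, and only for unknown transitions.

The simplification concerns the algorithm as well as its analysis. We keep the setting, the per-state FTRL update and the regularizers of \citet{dann2023}, and we change the estimates, the bonuses and the details of the learning rates. Thus we prove that policy optimization attains the bounds in their Theorems 1--3. We do not reanalyze their exact pseudocode, nor their Shannon entropy variant, whose bounds are weaker.

\section{Related Work}

The best-of-both-worlds problem originates with \citet{bubeck2012} for multi-armed bandits. We use the self-bounding method of \citet{wei2018} and \citet{zimmert2021}, and the adaptive log barrier of \citet{ito2021}. For MDPs, the first such guarantees optimize over occupancy measures \citep{jinluo2020,jin2021}.

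For policy optimization, the work after \citet{dann2023} has extended the results within the framework of \citet{luo2021}. \citet{li2026a,li2026b} add data-dependent bounds. \citet{zhao2027} treat heavy-tailed losses and recover the leading terms of \citet{dann2023} as a special case. They avoid the conditional loss shifting of the original proof, but retain both dynamic programs, the dilation and the squared-bonus correction, and add a third bonus. We know of no earlier proof of these guarantees that dispenses with the bonus recursions.

Simpler mechanisms exist when only the adversarial bound is wanted. \citet{litsuchiya2026} use regularized $Q$-functions and improve the dependence on the horizon, while \citet{kulkarni2026} and \citet{levy2026} improve the dependence on the number of states. The work of \citet{levy2026} is the closest to ours in technique. They already place optimism inside the sampled return and cut the return at the first rarely visited state, in the spirit of R-max \citep{brafman2002}, and their regret decomposition has no dilation. Our Lemma~\ref{lem:key} is an additive version of their multiplicative decomposition. Their visitation threshold is fixed at order $1/\sqrt T$, and their guarantee is of order $\sqrt T$. Earlier, \citet{shani2020} and \citet{cassel2024} kept optimistic values bounded by truncation and by contraction, respectively.

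We add four things to these ideas: a cutting rule of logarithmic cost, a path-weighted estimator that replaces the upper occupancy bounds of \citet{jin2020}, a coupling argument for the bias, and a Tsallis stability bound with no condition on the learning rate. For related stability bounds that do restrict the size of the losses, see \citet{ito2024}.

\section{Notation and Setting}

\paragraph{Notation} We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$, $[x]_+=\max\{x,0\}$, and $\triangle(\calA)$ for the set of distributions on $\calA$.

\subsection{MDP setting}

The setting is that of \citet{dann2023}. There are $S$ states, arranged in layers $\calS_0=\{s_0\},\calS_1,\dots,\calS_H=\{s_H\}$, and $h(s)$ is the layer of $s$. Sums over states exclude $s_H$. The action set $\calA$ has size $A$, with $2\le A\le T$. An \emph{edge} is a triple $e=(s,a,s')$ with $h(s')=h(s)+1$, and $P(e)=P(s'|s,a)$ is its transition probability. Loss functions $\ell_1,\dots,\ell_T$ with values $\ell_t(s,a)\in[0,1]$ are chosen before play begins.

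In episode $t$ the learner runs a policy $\pi_t$ and observes the edges $e_{t,h}=(s_{t,h},a_{t,h},s_{t,h+1})$, $0\le h<H$, and the losses along them. Let $L_t$ be the sum of these losses, and let $\ind_t(s)$ and $\ind_t(s,a)$ indicate a visit to $s$ and to $(s,a)$. The expectation $\E_t$ is conditional on the loss functions and on the episodes before $t$.

Let $\mu^\pi(s)$ be the probability that policy $\pi$ visits $s$, and let $\mu^\pi(s,a)=\mu^\pi(s)\pi(a|s)$. Define
\[
V_t^\pi=\sum_{s,a}\mu^\pi(s,a)\ell_t(s,a),\qquad
\Reg(\pi)=\E\sum_{t=1}^T\big(V_t^{\pi_t}-V_t^\pi\big),\qquad
N(s,a)=\E\sum_{t=1}^T\mu^{\pi_t}(s,a).
\]
We abbreviate $\langle\pi,q\rangle_s=\sum_a\pi(a|s)q(s,a)$.

\subsection{Known and unknown transition}

For a nonnegative function $M$ on edges, define $\mu^{M,\pi}(s_0)=1$ and
\[
\mu^{M,\pi}(s')=\sum_{s\in\calS_{h(s')-1}}\sum_a\mu^{M,\pi}(s)\,\pi(a|s)\,M(s,a,s').
\]
This is nondecreasing in $M$, and $\mu^{P,\pi}=\mu^\pi$. Products of functions on edges, and inequalities between them, are entrywise.

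Let $n_t(e)$ and $n_t(s,a)$ count visits before episode $t$, and let $\iota=\ln(SAT)$. If $P$ is unknown, define for $e=(s,a,s')$ the empirical probability and a shrinkage factor,
\[
\hatP_t(e)=\frac{n_t(e)}{n_t(s,a)},\qquad \theta_t(e)=\Big[1-4\sqrt{\iota/n_t(e)}\Big]_+,
\]
both zero if $n_t(e)=0$. If $P$ is known, set $\hatP_t=P$ and $\theta_t\equiv1$. The only confidence statement we need is
\begin{equation}\label{eq:conf}
\theta_t\hatP_t\le P\qquad\text{and}\qquad\theta_tP\le\hatP_t .
\end{equation}

\subsection{Adversarial versus stochastic regimes}

In the \emph{adversarial} regime the losses are arbitrary. In the \emph{stochastic} regime they are random, and there are a deterministic policy $\pi^\star$, gaps $\Delta(s,a)\ge0$ and numbers $\lambda_t(\pi)$ with
\[
\E\big[V_t^\pi-V_t^{\pi^\star}\big]=\subopt\mu^\pi(s,a)\Delta(s,a)-\lambda_t(\pi)\qquad\text{for all }t,\pi.
\]
As in \citet{dann2023}, this is also applied to $\pi=\pi_t$, given the past. For i.i.d.\ losses it holds with $\lambda_t\equiv0$. Let $\Delta_{\min}=\min_{s,\,a\ne\pi^\star(s)}\Delta(s,a)$, $\calC=[\E\sum_t\lambda_t(\pi_t)]_+$ and $\calC(\pi)=[\sum_t\lambda_t(\pi)]_+$. Summing over $t$ gives the two consequences that we use:
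\begin{align}
X&:=\subopt\Delta(s,a)N(s,a)\le\Reg(\pi^\star)+\calC,\label{eq:sb1}\\
X(\pi)&:=T\subopt\Delta(s,a)\mu^\pi(s,a)\le\Reg(\pi^\star)-\Reg(\pi)+\calC(\pi).\label{eq:sb2}
\end{align}
In the adversarial regime, $\pi^\star$ stands for any fixed deterministic policy.

\section{Main Results and Techniques Overview}

The following theorems concern Algorithm 1 of Section~\ref{sec:alg}, which is not told the regime. Each holds for every policy $\pi$.

\begin{theorem}\label{thm:known}
With known transitions and Tsallis entropy, let $J=H^3SA\ln T$ and $U=\subopt\frac{H^2\ln T}{\Delta(s,a)}$. Then
\[
\Reg(\pi)\lesssim\begin{cases}\sqrt{H^3SAT\ln T}+J&\text{in the adversarial regime,}\\ U+\sqrt{U\calC}+J&\text{in the stochastic regime.}\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:unknown}
With unknown transitions and Tsallis entropy, let $J=H^4S^2A\,\iota\ln T$ and $U=\frac{H^4S^2A\,\iota\ln T}{\Delta_{\min}}$. Then
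\[
\Reg(\pi)\lesssim\begin{cases}\sqrt{H^4S^2AT\,\iota\ln T}+J&\text{in the adversarial regime,}\\ U+\sqrt{U(\calC+\calC(\pi))}+J&\text{in the stochastic regime.}\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:first}
With known transitions and the log barrier, let $J=H^3SA\ln^2T$ and $U=\subopt\frac{H^2\ln^2T}{\Delta(s,a)}$. Then
\[
\Reg(\pi)\lesssim\begin{cases}\sqrt{H^2SA\ln^2(T)\sum_tV_t^\pi}+J&\text{in the adversarial regime,}\\ U+\sqrt{U\calC}+J&\text{in the stochastic regime.}\end{cases}
\]
\end{theorem}

The leading terms are exactly those in Theorems 1--3 of \citet{dann2023}. The additive terms in their proofs are $H^5SA^2\ln T$, $H^2S^4A^2\iota\ln T$ and $H^3S^2A^2\iota\ln T$. Since $H\le S$, ours are no larger. The next three subsections explain the ideas.

\subsection{Bounded bonuses inside the return}

Before episode $t$, the learner declares each state \emph{active} ($\chi_t(s)=1$) or \emph{cut} ($\chi_t(s)=0$). For each active state it fixes a bonus $b_t(s,a,y)$, which pays for the local regret, and a bonus $c_t(s)$, which pays for not knowing $P$. At cut states $c_t(s)=0$. We will ensure that
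\begin{equation}\label{eq:bounded}
0\le b_t(s,a,y)\le\tfrac12\ \text{ for }|y|\le H,\qquad 0\le c_t(s)\le\tfrac12 .
\end{equation}
After the episode, the learner sets $G_{t,H}=0$ and walks back along the trajectory. With $(s,a)=(s_{t,h},a_{t,h})$,
\begin{equation}\label{eq:return}
Y_{t,h}=\ell_t(s,a)+G_{t,h+1},\qquad
G_{t,h}=\begin{cases}Y_{t,h}-b_t(s,a,Y_{t,h})-c_t(s)&\text{if $s$ is active,}\\ -(H-h)&\text{if $s$ is cut.}\end{cases}
\end{equation}
Backward induction gives
\begin{equation}\label{eq:range}
|G_{t,h}|\le H-h,\qquad -(H-h)+1\le Y_{t,h}\le H-h .
\end{equation}
So a cut state reports the most optimistic return possible.

For $s\in\calS_h$, let $v_t(s)$ and $q_t(s,a)$ be the means of $G_{t,h}$ and $Y_{t,h}$ when $\pi_t$ is run from $s$ and from $(s,a)$, respectively. For active $s$, let $\bar b_t(s)$ be the mean of $b_t(s,a_{t,h},Y_{t,h})$ when $\pi_t$ is run from $s$. For cut $s$, let $\bar b_t(s)=1$. Finally, define the \emph{overhead}
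\[
R_t=\sum_{h:\,s_{t,h}\text{ active}}b_t(s_{t,h},a_{t,h},Y_{t,h})+\sum_{h:\,s_{t,h}\text{ cut}}2H .
\]

\begin{lemma}\label{lem:key}
If \eqref{eq:bounded} holds, then for every $\pi$,
\[
V_t^{\pi_t}-V_t^\pi\le\sum_s\mu^\pi(s)\Big(\chi_t(s)\langle\pi_t-\pi,q_t\rangle_s-\bar b_t(s)\Big)+\sum_s\big(\mu^{\pi_t}(s)-\mu^\pi(s)\big)c_t(s)+\E_tR_t .
\]
\end{lemma}

\begin{proof}
We have $L_t-G_{t,0}\le R_t+\sum_hc_t(s_{t,h})$: this is an equality if no cut state is visited, and otherwise the left side is at most $2H\le R_t$. Hence
\[
V_t^{\pi_t}-v_t(s_0)\le\E_tR_t+\sum_s\mu^{\pi_t}(s)c_t(s).
\]
Since $q_t(s,a)=\ell_t(s,a)+\sum_{s'}P(s'|s,a)v_t(s')$ and $v_t(s_H)=0$, telescoping along a trajectory of $\pi$ gives
\[
v_t(s_0)-V_t^\pi=\sum_s\mu^\pi(s)\big(v_t(s)-\langle\pi,q_t\rangle_s\big).
\]
At an active state the bracket equals $\langle\pi_t-\pi,q_t\rangle_s-\bar b_t(s)-c_t(s)$. At a cut state it is at most $-1$, by \eqref{eq:range}. Add the two displays.
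\end{proof}

Following the principle of \citet{luo2021}, we will choose $b_t$ so that $\sum_t\bar b_t(s)$ covers the regret of the learner at $s$. With known transitions, $c_t=0$ and only the overhead remains.

\subsection{Which states to cut}\label{sec:cut}

Suppose that $s$ is visited with probability $\mu_t(s)$ and has inverse learning rate $\beta$. Its regret per episode scales as $1/(\beta\mu_t(s))$, so a bounded bonus suffices when $\beta\mu_t(s)$ is large. Let $k_t(s)$ be the number of episodes up to $t$ in which $s$ was cut. For a parameter $K\ge1$, we cut $s$ when $k_{t-1}(s)\mu_t(s)<K$, and at every cut we raise $\beta$ by a small amount $\epsilon$. Active states then satisfy $\beta\mu_t(s)\ge\epsilon K$. The counter has a different value at each cut, so
\begin{equation}\label{eq:harmonic}
\sum_{t=1}^T\mu_t(s)\,\ind\{k_{t-1}(s)\mu_t(s)<K\}\le1+\sum_{k=1}^T\frac Kk\lesssim K\ln T .
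\end{equation}
Lowering the learning rate at rare states is also the purpose of the virtual episodes of \citet{dann2023}. Here it happens locally, during real episodes.

\subsection{Path weights for unknown transitions}

The usual estimator divides by the largest plausible value of $\mu^{\pi_t}(s)$. The maximizing kernel depends on $s$, which makes the errors hard to sum. We shrink the numerator instead. Let $\Theta_{t,h}=\prod_{j<h}\theta_t(e_{t,j})$. Expanding over paths gives
\begin{equation}\label{eq:paths}
\E_t\big[\ind_t(s)\,\Theta_{t,h(s)}^{\,i}\big]=\mu^{\theta_t^iP,\pi_t}(s)\qquad\text{for }i\ge1.
\end{equation}
By \eqref{eq:conf}, $\theta_t^4P\le\theta_t^3\hatP_t\le\theta_t^2P\le\theta_t\hatP_t\le P$. Therefore
\begin{equation}\label{eq:chain}
\mu^{\theta_t^4P,\pi_t}\ \le\ \underbrace{\mu^{\theta_t^3\hatP_t,\pi_t}}_{=:\ \umu_t}\ \le\ \mu^{\theta_t^2P,\pi_t}\ \le\ \underbrace{\mu^{\theta_t\hatP_t,\pi_t}}_{=:\ \mu_t}\ \le\ \mu^{\pi_t}.
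\end{equation}
If a visit is given weight $\Theta_{t,h}^2$, its mean lies between the computable numbers $\umu_t(s)$ and $\mu_t(s)$. The two ends of the chain are expectations under the true trajectory law, so their distance is controlled by the edges that the learner actually traverses. With known transitions all five terms are equal.

\section{Algorithm}\label{sec:alg}

The template below takes a threshold $K$, an offset $y_0$, regularizers $\psi_t$ and bonuses $b_t$, which are specified in the two subsections. The form of $c_t$ is taken from \citet{dann2023}.

\begin{framed}
\noindent\textbf{Algorithm 1.} Set $k_0\equiv0$. In episode $t=1,\dots,T$:
\begin{enumerate}
\item For $h=0,\dots,H-1$ and each $s\in\calS_h$:
\begin{enumerate}
\item Compute $\mu_t(s)$ and $\umu_t(s)$ as defined in \eqref{eq:chain}. They involve $\pi_t$ only on earlier layers.
\item Declare $s$ active if
\begin{equation}\label{eq:active}
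k_{t-1}(s)\mu_t(s)\ge K\qquad\text{and}\qquad\umu_t(s)\ge\big(1-\tfrac1{4H}\big)\mu_t(s),
\end{equation}
and cut otherwise. Set $k_t(s)=k_{t-1}(s)+1-\chi_t(s)$. If $s$ is active, set $c_t(s)=2H\big(1-\umu_t(s)/\mu_t(s)\big)$.
\item Set $\pi_t(\cdot|s)=\argmin_{p\in\triangle(\calA)}\big\{\sum_{\tau<t}\langle p,\hatQ_\tau(s,\cdot)\rangle+\psi_t(p;s)\big\}$.
\end{enumerate}
\item Run $\pi_t$ and compute the returns \eqref{eq:return}.
\item Set $\hatQ_t(s,\cdot)=0$ at cut states. At active states $s\in\calS_h$, set
\[
\hatQ_t(s,a)=\frac{\ind_t(s,a)\,\Theta_{t,h}^2\,(Y_{t,h}+y_0)}{\mu_t(s)\,\pi_t(a|s)} .
\]
\end{enumerate}
\end{framed}

The second test in \eqref{eq:active} gives $c_t(s)\le\frac12$. With known transitions this test always passes, and $\mu_t=\mu^{\pi_t}$, $c_t=0$ and $\Theta_{t,h}=1$. Every state is cut in the first episode.

\subsection{Tsallis entropy}

Let $\epsilon=1/(28\sqrt A)$, $K=H^2/\epsilon^2$ and $y_0=H$. Starting from $\beta_0(s)=0$, set
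\[
\beta_t(s)=\beta_{t-1}(s)+d_t(s),\qquad
d_t(s)=\begin{cases}H^2/\big(\mu_t(s)\beta_{t-1}(s)\big)&\text{if $s$ is active,}\\ \epsilon&\text{if $s$ is cut.}\end{cases}
\]
On active episodes this is a recursive form of the schedule of \citet{dann2023}. With $\xi(p)=\sum_a\sqrt{p_a}-\max_a\sqrt{p_a}\le\sqrt A$, define
\[
\psi_t(p;s)=-2\beta_t(s)\Big(\sum_a\sqrt{p_a}-1\Big),\qquad b_t(s,a,y)=14\,d_t(s)\,\xi\big(\pi_t(\cdot|s)\big).
\]
At an active state, $\mu_t(s)\beta_{t-1}(s)\ge\epsilon\mu_t(s)k_{t-1}(s)\ge\epsilon K$. Hence $d_t(s)\le\epsilon$ in every episode, and \eqref{eq:bounded} holds.

\subsection{Log barrier}

Here transitions are known. Let $\Lambda=\ln(AT)\le2\ln T$, $\epsilon=1/(A\Lambda)$, $K=8H^2/\epsilon$ and $y_0=0$. Define
\[
\psi_t(p;s)=\sum_a\beta_t(s,a)\ln\frac1{p_a},\qquad\beta_t(s,a)=\epsilon k_t(s)+\sum_{\tau<t}d_\tau(s,a).
\]
The increments follow \citet{ito2021} and \citet{dann2023}. At cut states $z_t(s,a)=d_t(s,a)=0$, and at active states
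\begin{gather*}
z_t(s,a)=\big(\ind_t(s,a)-\pi_t(a|s)\ind_t(s)\big)Y_{t,h(s)},\qquad
d_t(s,a)=\frac{z_t(s,a)^2}{\Lambda\,\mu_t(s)^2\beta_t(s,a)},\\
b_t(s,a,y)=2y^2\sum_{a'}\frac{\big(\ind\{a'=a\}-\pi_t(a'|s)\big)^2}{\mu_t(s)\beta_t(s,a')} .
\end{gather*}
At an active state,
\begin{equation}\label{eq:lbsafe}
\mu_t(s)\beta_t(s,a)\ge\epsilon K=8H^2\qquad\text{for all }a.
\end{equation}
The numerators in the sum defining $b_t$ add up to at most $2$, so \eqref{eq:bounded} holds. By construction, the bonus collected at an active state $s\in\calS_h$ is
\begin{equation}\label{eq:collected}
\ind_t(s)\,b_t(s,a_{t,h},Y_{t,h})=2\Lambda\mu_t(s)\sum_ad_t(s,a).
\end{equation}

\section{Outline of Regret Analysis}\label{sec:outline}

Under unknown transitions we analyze the \emph{guarded} algorithm, which uses $P$ in place of $\hatP_t$ in any episode where \eqref{eq:conf} fails. For this algorithm \eqref{eq:conf} and \eqref{eq:chain} hold surely. It agrees with Algorithm 1 with probability at least $1-1/T$ (Lemma~\ref{lem:conf}), and we remove the guard in the proof of Theorem~\ref{thm:unknown}.

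Let $w_t(s)=\mu^{\theta_t^2P,\pi_t}(s)/\mu_t(s)$ at active states and $w_t(s)=0$ at cut states. The weight $\Theta_{t,h}$ depends on the trajectory up to $s_{t,h}$, and $Y_{t,h}$ on the trajectory from $s_{t,h}$ onward. So the Markov property, \eqref{eq:paths} and \eqref{eq:chain} give
\begin{equation}\label{eq:mean}
\E_t\hatQ_t(s,a)=w_t(s)\big(q_t(s,a)+y_0\big),\qquad0\le\chi_t(s)-w_t(s)\le\frac{c_t(s)}{2H}.
\end{equation}
Summing Lemma~\ref{lem:key} over $t$, we obtain
\begin{equation}\label{eq:decomp}
\Reg(\pi)\le\sum_s\mu^\pi(s)\,\ftrl^\pi(s)+\bias^\pi+R,
\end{equation}
where $R=\E\sum_tR_t$ and
\begin{align*}
\ftrl^\pi(s)&=\E\sum_t\Big(w_t(s)\langle\pi_t-\pi,q_t\rangle_s-\bar b_t(s)\Big),\\
\bias^\pi&=\E\sum_{t,s}\Big(\mu^\pi(s)\big(\chi_t(s)-w_t(s)\big)\langle\pi_t-\pi,q_t\rangle_s+\big(\mu^{\pi_t}(s)-\mu^\pi(s)\big)c_t(s)\Big).
\end{align*}
The first lemma says that the bonus covers the local regret. It is proved in Appendix~\ref{app:local}.

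\begin{lemma}\label{lem:local}
$\ftrl^\pi(s)\le0$ with Tsallis entropy, and $\ftrl^\pi(s)\le2H$ with the log barrier.
\end{lemma}

The bias is charged only when the learner and the comparator act differently (Appendix~\ref{app:bias}).

\begin{lemma}\label{lem:bias}
With known transitions, $\bias^\pi=0$. With unknown transitions,
\[
\bias^\pi\lesssim\sqrt{H^4S^2A\,\iota\ln T\cdot\min\Big\{T,\ \subopt\big(N(s,a)+T\mu^\pi(s,a)\big)\Big\}} .
\]
\end{lemma}

The overhead is bounded by \eqref{eq:harmonic} and the Cauchy--Schwarz inequality (Appendix~\ref{app:overhead}).

\begin{lemma}\label{lem:Rts}
With Tsallis entropy and known transitions,
\[
R\lesssim H\sqrt{\ln T}\subopt\sqrt{N(s,a)}+H^3SA\ln T .
\]
With unknown transitions the same holds with $H^4S^2A\,\iota\ln T$ as the last term.
\end{lemma}

\begin{lemma}\label{lem:Rlb}
With the log barrier, $R\lesssim\ln(T)\sum_{s,a}\sqrt{\E\sum_tz_t(s,a)^2}+H^3SA\ln^2T$.
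\end{lemma}

\paragraph{Final regret bounds} Substituting these lemmas into \eqref{eq:decomp} gives one inequality per theorem, valid in both regimes. Appendix~\ref{app:final} derives the stated bounds from it.

\section{Conclusion}

The best-of-both-worlds guarantees of policy optimization follow from a bandit analysis at each state, once the bonuses are kept bounded. Cutting returns at rare states achieves this, and a threshold inversely proportional to the number of earlier cuts makes the cost logarithmic. Our argument retains the term $\calC(\pi)$ in Theorem~\ref{thm:unknown}, whose necessity \citet{dann2023} left open. It would also be interesting to combine the counter with the sharper adversarial methods of \citet{litsuchiya2026} and \citet{levy2026}.

\appendix

\section{Concentration Bounds}

This appendix is needed only for unknown transitions.

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, the empirical kernels satisfy \eqref{eq:conf} for all $t\le T$.
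\end{lemma}

\begin{proof}
Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. The Chernoff bound \citep[Theorem 1]{hoeffding1963} states that $\Pr(\hat p\ge x)\le e^{-n\,\mathrm{kl}(x,p)}$ for $x\ge p$, and $\Pr(\hat p\le x)\le e^{-n\,\mathrm{kl}(x,p)}$ for $x\le p$, where $\mathrm{kl}$ is the binary relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$. This gives the square-root form of \citet{okamoto1959}:
\[
\Pr\big(|\sqrt{\hat p}-\sqrt p|>2\sqrt{\iota/n}\big)\le2e^{-4\iota}.
\]
Apply it to each edge $(s,a,s')$ and the first $n$ draws from $P(\cdot|s,a)$, for each $n\le T$. The total failure probability is at most $2S^2ATe^{-4\iota}\le1/T$.

Suppose there is no failure. If $\theta_t(e)=0$, then \eqref{eq:conf} is trivial at $e$. Otherwise $\theta_t(e)=1-2u$ with $u=2\sqrt{\iota/n_t(e)}<\frac12$, and $|\sqrt{P(e)}-\hatP_t(e)^{1/2}|\le u\hatP_t(e)^{1/2}$. Thus
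\[
1-2u\le(1-u)^2\le\frac{P(e)}{\hatP_t(e)}\le(1+u)^2\le\frac1{1-2u}.\qedhere
\]
\end{proof}

Define the relative error $\delta_t(s)=1-\umu_t(s)/\mu^{\pi_t}(s)\in[0,1]$, with $\delta_t(s)=0$ if $\mu^{\pi_t}(s)=0$.

\begin{lemma}\label{lem:W}
$W:=\E\sum_{t,s}\mu^{\pi_t}(s)\delta_t(s)^2\lesssim HS^2A\,\iota\ln T$.
\end{lemma}

\begin{proof}
Let $Z_t=\sum_h(1-\theta_t(e_{t,h}))$, so that $1-\Theta_{t,h}^4\le4Z_t$. By \eqref{eq:paths} and \eqref{eq:chain}, $\delta_t(s)\le4\,\E_t[Z_t\mid\ind_t(s)=1]$ whenever $\mu^{\pi_t}(s)>0$. Jensen's inequality and $\sum_s\ind_t(s)=H$ give $W\le16H\,\E\sum_tZ_t^2$.

On successive traversals of an edge $e$, the count $n_t(e)$ equals $0,1,2,\dots$. Over these traversals, $(1-\theta_t(e))^2$ therefore sums to at most $1+\sum_{n=1}^T16\iota/n\lesssim\iota\ln T$. The triangle inequality in $\mathbb R^T$ now gives, on every sample path,
\[
\sqrt{\sum_tZ_t^2}\le\sum_h\sqrt{\sum_t\big(1-\theta_t(e_{t,h})\big)^2}\lesssim\sum_h\sqrt{|\calS_h||\calS_{h+1}|A\,\iota\ln T}\le S\sqrt{A\,\iota\ln T}.\qedhere
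\]
\end{proof}

\section{FTRL Regret Bounds}

Let $D_\psi$ be the Bregman divergence of $\psi$. For $p\in\triangle(\calA)$ with positive entries, define
\[
\stab_\psi(p,g)=\sup_{r\in\triangle(\calA)}\big\{\langle p-r,g\rangle-D_\psi(r,p)\big\}.
\]
Both of our regularizers have infinite slope at the boundary of the simplex, so the FTRL iterates have positive entries. Lemmas~\ref{lem:ftrl} and~\ref{lem:stablb} are standard.

\begin{lemma}\label{lem:ftrl}
Let $\psi_0=0$, and let $\psi_1,\dots,\psi_T$ be convex and differentiable at points with positive entries. Suppose that $p_t$ has positive entries and minimizes $F_t(p)=\sum_{\tau<t}\langle p,g_\tau\rangle+\psi_t(p)$ over $\triangle(\calA)$. Then for every $u\in\triangle(\calA)$,
\[
\sum_{t=1}^T\langle p_t-u,g_t\rangle\le\psi_T(u)+\sum_{t=1}^T\Big((\psi_{t-1}-\psi_t)(p_t)+\stab_{\psi_t}(p_t,g_t)\Big).
\]
\end{lemma}

\begin{proof}
By optimality, $F_t(r)-F_t(p_t)=D_{\psi_t}(r,p_t)$ for every $r\in\triangle(\calA)$. Hence
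\[
\langle p_t,g_t\rangle\le\stab_{\psi_t}(p_t,g_t)+\langle r,g_t\rangle+F_t(r)-F_t(p_t).
\]
For $t<T$ take $r=p_{t+1}$ and use $\langle r,g_t\rangle+F_t(r)=F_{t+1}(r)+(\psi_t-\psi_{t+1})(r)$. For $t=T$ take $r=u$. Sum over $t$, noting that $F_1=\psi_1$.
\end{proof}

\begin{lemma}[Tsallis entropy]\label{lem:stabts}
Let $\psi(p)=-2\beta(\sum_a\sqrt{p_a}-1)$ with $\beta>0$, and let $\sigma_a=\min\{p_a^{3/2},\sum_{a'\ne a}\sqrt{p_{a'}}\}$. If $g_a=x\ge0$ and the other entries of $g$ vanish, then $\stab_\psi(p,g)\le x^2\sigma_a/\beta$. Moreover, $\sum_a\sigma_a/p_a\le3\xi(p)$.
\end{lemma}

\begin{proof}
We have $D_\psi(r,p)=\beta D$, where $D=\sum_{a'}(\sqrt{r_{a'}}-\sqrt{p_{a'}})^2/\sqrt{p_{a'}}$. It suffices to consider $r$ with $r_a\le p_a$. Then
\[
p_a-r_a\le2\sqrt{p_a}\,(\sqrt{p_a}-\sqrt{r_a})\le2\sqrt{p_a^{3/2}D}.
\]
The mass that leaves $a$ goes to the other actions, so Cauchy--Schwarz also gives
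\[
p_a-r_a=\sum_{a'\ne a}(r_{a'}-p_{a'})\le2\sum_{a'\ne a}\big|\sqrt{r_{a'}}-\sqrt{p_{a'}}\big|\le2\sqrt{D\sum_{a'\ne a}\sqrt{p_{a'}}}.
\]
Thus $x(p_a-r_a)-\beta D\le2x\sqrt{\sigma_aD}-\beta D\le x^2\sigma_a/\beta$.

For the second claim, let $m$ maximize $p_m$. The actions $a\ne m$ contribute at most $\sum_{a\ne m}\sqrt{p_a}=\xi(p)$. If $p_m\ge\frac12$, then $\sigma_m/p_m\le2\xi(p)$. Otherwise $\sigma_m/p_m\le\sqrt{p_m}\le\sqrt{1-p_m}\le\xi(p)$.
\end{proof}

\begin{lemma}[Log barrier]\label{lem:stablb}
Let $\psi(p)=\sum_a\beta_a\ln(1/p_a)$ with $\beta_a>0$, and let $x_a=p_a(g_a-\langle p,g\rangle)$. If $|x_a|\le\beta_a/2$ for all $a$, then $\stab_\psi(p,g)\le\sum_ax_a^2/\beta_a$.
\end{lemma}

\begin{proof}
With $\rho_a=r_a/p_a$, the expression to maximize is $\sum_a\big((1-\rho_a)x_a-\beta_a(\rho_a-1-\ln\rho_a)\big)$. Over $\rho_a>0$, the $a$-th term is largest at $\rho_a=\beta_a/(\beta_a+x_a)$. There it equals $x_a-\beta_a\ln(1+x_a/\beta_a)\le x_a^2/\beta_a$.
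\end{proof}

\section{Analysis for the FTRL Term (Lemma~\ref{lem:local})}\label{app:local}

Fix $s\in\calS_h$, drop it from the notation, and write $p_t=\pi_t(\cdot|s)$. By \eqref{eq:mean}, $\E_t\langle p_t-u,\hatQ_t\rangle=w_t\langle p_t-u,q_t\rangle$ for every $u\in\triangle(\calA)$, since the offset $y_0$ cancels.

\subsection{Tsallis entropy}

Apply Lemma~\ref{lem:ftrl} with $u=\pi(\cdot|s)$. We have $\psi_T(u)\le0$ and $(\psi_{t-1}-\psi_t)(p_t)\le2d_t\xi(p_t)$. A cut episode has $\hatQ_t=0$, so it contributes at most $2\epsilon\sqrt A\le1=\bar b_t$.

In an active episode, $0\le Y_{t,h}+H\le2H$. Also $\E_t[\ind_t(s,a)\Theta_{t,h}^4]\le\mu_tp_{t,a}$, by \eqref{eq:paths} and \eqref{eq:chain}. So Lemma~\ref{lem:stabts} gives
\[
\E_t\,\stab_{\psi_t}(p_t,\hatQ_t)\le\sum_a\mu_tp_{t,a}\Big(\frac{2H}{\mu_tp_{t,a}}\Big)^2\frac{\sigma_a}{\beta_t}\le\frac{12H^2\xi(p_t)}{\mu_t\beta_t}\le12d_t\xi(p_t).
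\]
The episode therefore contributes at most $14d_t\xi(p_t)=\bar b_t$ in conditional expectation. \qed

\subsection{Log barrier}

Apply Lemma~\ref{lem:ftrl} with $u_a=(1-\frac1T)\pi(a|s)+\frac1{AT}$. Now $\psi_{t-1}\le\psi_t$, and
\[
\psi_T(u)\le\Lambda\sum_a\beta_T(a)\le k_T+\Lambda\sum_{t,a}d_t(a).
\]
In an active episode, Lemma~\ref{lem:stablb} applies with $x_a=z_t(a)/\mu_t$, by \eqref{eq:lbsafe} and $|z_t(a)|\le H$. It bounds the stability term by $\Lambda\sum_ad_t(a)$. Hence
\[
\sum_t\langle p_t-u,\hatQ_t\rangle\le k_T+2\Lambda\sum_{t,a}d_t(a).
\]
The right side has expectation $\E\sum_t\bar b_t$. Indeed, each cut episode contributes $1$, and in an active episode $2\Lambda\,\E_t\sum_ad_t(a)=\bar b_t$, by \eqref{eq:collected} and $\E_t\ind_t(s)=\mu_t$. Finally, $|q_t|\le H$, so replacing $u$ by $\pi(\cdot|s)$ changes $\sum_tw_t\langle p_t-u,q_t\rangle$ by at most $2H$. \qed

\section{Analysis for the Bias (Lemma~\ref{lem:bias})}\label{app:bias}

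With known transitions, $w_t=\chi_t$ and $c_t=0$, so the bias vanishes. In general, let $o_t(s)=\sum_a\min\{\pi_t(a|s),\pi(a|s)\}$. Since $|q_t|\le H$, we have $\langle\pi_t-\pi,q_t\rangle_s\le2H(1-o_t(s))$. By \eqref{eq:mean},
\[
\bias^\pi\le\E\sum_{t,s}c_t(s)\big(\mu^{\pi_t}(s)-\mu^\pi(s)o_t(s)\big).
\]
Given $\pi_t$, couple a walk of $\pi_t$ with a walk of $\pi$, both from $s_0$. While they are together at a state $s$, their actions are drawn from a maximal coupling and agree with probability $o_t(s)$. If the actions agree, the walks move to the same next state. Otherwise the walks \emph{split} and continue independently.

Let $m_t(s)$ be the probability that the walk of $\pi_t$ visits $s$ and that a split occurs at some step. A visit to $s$ with no split requires the walks to reach $s$ together and agree there. Therefore
\[
\mu^{\pi_t}(s)-\mu^\pi(s)o_t(s)\le m_t(s)\le\mu^{\pi_t}(s).
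\]
At a split, at least one of the two actions differs from that of $\pi^\star$. Therefore
\[
\sum_sm_t(s)=H\Pr(\text{split})\le H\min\Big\{1,\ \subopt\big(\mu^{\pi_t}(s,a)+\mu^\pi(s,a)\big)\Big\}.
\]
Since $\mu_t\le\mu^{\pi_t}$, we have $c_t\le2H\delta_t$. Cauchy--Schwarz now gives
\[
\bias^\pi\le2H\,\E\sum_{t,s}\delta_t(s)m_t(s)\le2H\sqrt{W\cdot\E\sum_{t,s}m_t(s)},
\]
and Lemma~\ref{lem:W} completes the proof. \qed

\section{Bounding the Overhead (Lemmas~\ref{lem:Rts} and~\ref{lem:Rlb})}\label{app:overhead}

We can write
\[
R=\E\sum_{t,s}\mu^{\pi_t}(s)\Big(\chi_t(s)\bar b_t(s)+2H\big(1-\chi_t(s)\big)\Big).
\]
With known transitions, $\delta_t\equiv0$. With unknown transitions, the pairs $(t,s)$ with $\delta_t(s)>\frac1{4H}$ contribute at most $2H\cdot16H^2W\lesssim H^4S^2A\,\iota\ln T$.

For every other pair, \eqref{eq:chain} shows that $\mu^{\pi_t}(s)\le2\mu_t(s)$ and that the second test in \eqref{eq:active} passes. Such a pair can be cut only by the first test, so by \eqref{eq:harmonic} these cuts contribute $O(HSK\ln T)$. This is $O(H^3SA\ln T)$ for Tsallis entropy and $O(H^3SA\ln^2T)$ for the log barrier. It remains to bound $\sum_sB(s)$, where
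\[
B(s)=\E\sum_{t:\,s\text{ active}}\mu_t(s)\bar b_t(s).
\]
We again drop $s$ from the notation, and we use $x\le2\ln(1+x)$ for $x\in[0,1]$.

\subsection{Tsallis entropy}

In active episodes $d_t\le\epsilon\le\beta_{t-1}$. Also $\beta_1=\epsilon$ and $\beta_T\le\epsilon T$. Hence
\[
\sum_{t\text{ active}}\mu_td_t^2=H^2\sum_{t\text{ active}}\frac{d_t}{\beta_{t-1}}\le2H^2\ln\frac{\beta_T}{\beta_1}\le2H^2\ln T .
\]
Since $\xi(p)\le\sum_{a\ne\pi^\star(s)}\sqrt{p_a}$ and $\mu_t\le\mu^{\pi_t}$, Cauchy--Schwarz gives
\[
B(s)\le14\sum_{a\ne\pi^\star(s)}\E\sum_{t\text{ active}}\sqrt{\mu_td_t^2}\,\sqrt{\mu^{\pi_t}(s,a)}\le14\sum_{a\ne\pi^\star(s)}\sqrt{2H^2\ln(T)\,N(s,a)}.
\]
This proves Lemma~\ref{lem:Rts}. \qed

\subsection{Log barrier}

In active episodes $\mu_t\ge K/T$. With \eqref{eq:lbsafe}, this gives $d_t(a)\le\beta_t(a)$ and $d_t(a)\le1/\mu_t\le\epsilon T$. Since $\beta_1(a)=\epsilon$ and $\beta_{t+1}(a)\ge\beta_t(a)+d_t(a)$,
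\[
\sum_t\frac{d_t(a)}{\beta_t(a)}\le2\ln\frac{\beta_T(a)+d_T(a)}{\epsilon}\le2\ln(T+T^2)\lesssim\ln T .
\]
By \eqref{eq:collected}, the definition of $d_t(a)$ and Cauchy--Schwarz,
\[
B(s)=2\sum_a\E\sum_t\Lambda\mu_td_t(a)=2\sum_a\E\sum_t|z_t(a)|\sqrt{\frac{\Lambda d_t(a)}{\beta_t(a)}}\lesssim\ln(T)\sum_a\sqrt{\E\sum_tz_t(a)^2}.
\]
This proves Lemma~\ref{lem:Rlb}. \qed

\section{Final Regret Bounds (Theorems~\ref{thm:known}--\ref{thm:first})}\label{app:final}

In each proof, $U$ and $J$ are as in the theorem, and in the stochastic regime we may assume $U<\infty$. We use repeatedly that $x\lesssim\sqrt{yx}+z$ implies $x\lesssim y+z$ for $x,y,z\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
By \eqref{eq:decomp} and Lemmas~\ref{lem:local}--\ref{lem:Rts}, every $\pi$ satisfies
\[
\Reg(\pi)\lesssim H\sqrt{\ln T}\subopt\sqrt{N(s,a)}+J .
\]
The adversarial bound follows from Cauchy--Schwarz and $\sum_{s,a}N(s,a)=HT$. In the stochastic regime, Cauchy--Schwarz gives $\Reg(\pi)\lesssim\sqrt{UX}+J$. Taking $\pi=\pi^\star$ and using \eqref{eq:sb1}, we get $X\lesssim\sqrt{UX}+J+\calC$, so $X\lesssim U+J+\calC$. Substituting back gives $\Reg(\pi)\lesssim U+\sqrt{U\calC}+J$ for every $\pi$.
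\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
For the guarded algorithm, \eqref{eq:decomp} and Lemmas~\ref{lem:local}--\ref{lem:Rts} give
\[
\Reg(\pi)\lesssim H\sqrt{\ln T}\subopt\sqrt{N(s,a)}+\sqrt{J\min\Big\{T,\subopt\big(N(s,a)+T\mu^\pi(s,a)\big)\Big\}}+J .
\]
By Lemma~\ref{lem:conf}, removing the guard changes $\Reg(\pi)$ by at most $H$ and each $N(s,a)$ by at most $1$. These changes are absorbed by $J$, so the inequality holds for Algorithm 1 too. The first entry of the minimum gives the adversarial bound.

In the stochastic regime, the second entry gives
\begin{equation}\label{eq:last}
\Reg(\pi)\lesssim\sqrt{U\big(X+X(\pi)\big)}+J .
\end{equation}
Since $X(\pi^\star)=0$, the previous proof shows that $X$ and $\Reg(\pi^\star)$ are both $\lesssim U+J+\calC$. We may assume $\Reg(\pi)\ge0$. Then \eqref{eq:sb2} gives $X(\pi)\lesssim U+J+\calC+\calC(\pi)$. Substitute these bounds into \eqref{eq:last}.
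\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By \eqref{eq:decomp} and Lemmas~\ref{lem:local} and~\ref{lem:bias}, $\Reg(\pi)\le R+2H^2$.

For the adversarial bound, observe that $|Y_{t,h}|\le L_t+R_t$. This follows from \eqref{eq:return} if no cut state is visited, and from $|Y_{t,h}|\le H\le R_t$ otherwise. Hence
\[
\sum_{s,a}z_t(s,a)^2\le2\sum_hY_{t,h}^2\le2H^2(L_t+R_t).
\]
Also $\E\sum_tL_t=\sum_tV_t^\pi+\Reg(\pi)\le\sum_tV_t^\pi+R+2H^2$. Lemma~\ref{lem:Rlb} and Cauchy--Schwarz give
\[
R\lesssim\sqrt{H^2SA\ln^2(T)\Big(\sum_tV_t^\pi+R+H^2\Big)}+J,
\]
and solving for $R$ proves the bound.

In the stochastic regime, use $\E_tz_t(s,a)^2\le H^2\mu^{\pi_t}(s)\pi_t(a|s)(1-\pi_t(a|s))$. It shows that $\E\sum_tz_t(s,a)^2$ is at most $H^2N(s,a)$ for $a\ne\pi^\star(s)$, and at most $H^2\sum_{a'\ne\pi^\star(s)}N(s,a')$ for $a=\pi^\star(s)$. By Lemma~\ref{lem:Rlb},
\[
\Reg(\pi)\lesssim H\ln(T)\subopt\sqrt{N(s,a)}+J\le\sqrt{UX}+J,
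\]
and we conclude as in the proof of Theorem~\ref{thm:known}.
\end{proof}

\end{document}
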